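# Optimization of a Block-Structured Convex Program with a Polynomial Perturbation of Arbitrary Degree and Bounded Hessian Rank-Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a convex function plus a polynomial $p$ over a convex set $K\subseteq\mathbb R^n$. The polynomial may involve all variables, may have large degree $d$, and is known only through its values. The convex program consists of blocks joined by linear equations, and $p$ involves at most $k$ variables of each block. We assume that the blocks can be arranged in a tree so that, across every cut of the tree, the equations and the Hessian of $p$ have total rank at most $k$. Given an exact primal-dual convex solver, a randomized algorithm finds such a tree and outputs a feasible point within $\epsilon\operatorname{range}_K(p)$ of the optimum in $(nd/\epsilon)^{O(k^2)}$ steps. This covers, for example, polynomials of bounded tensor-train rank over a box, a ball or a simplex. The main step is algebraic: a polynomial $G(x,y)$ of degree $d$ whose mixed Hessian has rank at most $k$ everywhere is a sum of at most $2(2d)^{k(k+1)/2}$ products $a(x)b(y)$, however many variables it has.

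Keywords: nonconvex programming, approximation schemes, polynomial optimization, rank-width

## 1 Introduction

This paper presents an approximation scheme for minimizing $f(x)+p(x)$ over a convex set $K\subseteq\mathbb R^n$, where $f$ is convex and $p$ is a polynomial of degree $d$. The polynomial may depend on all variables and may have exponentially many monomials. The algorithm only evaluates it.

We make two structural assumptions. First, the convex program consists of blocks joined by linear equations. Each block is an arbitrary convex program, and $p$ involves at most $k$ of its variables. Second, the blocks are the leaves of a binary tree such that, across every cut of the tree, the equations and the Hessian of $p$ have total rank at most $k$. We then say that the instance has *width* at most $k$ (Definition 1). The tree need not be known.

The output $x$ lies in $K$, and with probability at least $2/3$

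$$f(x)+p(x)\le \min_K(f+p)+\epsilon\operatorname{range}_K(p), \tag{1}$$

where $\operatorname{range}_K(p)=\max_Kp-\min_Kp$. The running time is

$$(nd/\epsilon)^{O(k)}\,T+(nd/\epsilon)^{O(k^2)}, \tag{2}$$

where $T$ is the time to solve a convex subproblem exactly, with Lagrange multipliers (Section 2). In the same time one can maximize $|p|e^{-f}$ over $K$ within a factor $1-\epsilon$.

With a single block, this is the problem of Kannan and Rademacher [14], who obtained (1) with a better running time and asked for larger classes of perturbations. With one block for each variable and $K$ a box, the following polynomials have width at most $k$.

- Tensor trains $p=M_1(x_1)M_2(x_2)\cdots M_n(x_n)$, where the $M_i$ are polynomial matrices with at most $k$ rows and columns. These include sums of $k$ products of univariate polynomials, with arbitrary signs.
- Polynomials in $k$ separable sums $\sum_i u_{ij}(x_i)$, $j=1,\dots,k$.
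- More generally, the output of any polynomial recursion $s_i=\Phi_i(s_{i-1},x_i)$ with states in $\mathbb R^k$. Here $d$ is the degree of the output.

Indeed, in each case $p$ depends on $x_1,\dots,x_i$ only through $k$ functions, and the chain rule applies. These functions are nonlinear. Typically the Hessian is dense and nonsingular, and the column spaces of its off-diagonal blocks change from point to point. Each additional linear or separable convex constraint raises the width by at most one, after slack and epigraph variables are introduced. Some restriction on the constraints is unavoidable, since $p=\sum_i x_i(1-x_i)$ has a diagonal Hessian and expresses 0/1 programming.

The algorithm rests on an algebraic fact (Theorem 10). If the mixed Hessian $\nabla^2_{xy}G$ of a polynomial $G(x,y)$ of degree $d$ has rank at most $k$ everywhere, then $G$ is a sum of at most $2(2d)^{k(k+1)/2}$ products $a(x)b(y)$. Taking a power of $G$ raises the rank of the mixed Hessian by at most one. So high powers of the objective have short separated representations, and dynamic programming can maximize them well enough.

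**Earlier work.** Guarantees relative to the range are known for quadratics with few negative eigenvalues [21], also with few integer variables [10], and for polynomials in fixed dimension [9]. Bienstock and Muñoz [7] treat polynomial programs of bounded treewidth, with violated constraints and with errors measured by norms of coefficients. Their formulation is much smaller than ours and allows binary variables. Exact results for sparse problems over a box appear in [11, 15]. Balada Gaggioli, Henrion and Korda [4, 5] give semidefinite hierarchies for low-rank, tensor-train and composite polynomials. We know of no published polynomial-time guarantee of the form (1) for those classes.

Our method borrows several ideas. The combination of rounding with Markov's inequality comes from [14]. Locating a maximum through a high power appears in [6, 9, 18]. Pruning partial solutions by linear algebra is the rank-based method of [8], and the form used here is recombination [16]. Abelson [1] introduced the rank of the mixed Hessian as a lower bound on communication, and Grigoriev [12] asked about bounds in the other direction. Lemma 12 adapts the argument of Aho, Ullman and Yannakakis [2] on partitions into rectangles.

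## 2 Preliminaries

Write $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^{n_i}$ and $n=\sum n_i$. Let $K_i\subseteq\mathbb R^{n_i}$ be compact and convex, let $f_i:\mathbb R^{n_i}\to\mathbb R$ be convex, and let $A=(A_1,\dots,A_m)$ have at most $n$ rows. Put

$$f(x)=\sum_i f_i(x_i),\qquad K=\{x\in K_1\times\dots\times K_m: Ax=b\}.$$

We assume that $K$ is nonempty, and that either the $K_i$ are polytopes or $K$ meets the product of their relative interiors. The equations then have Lagrange multipliers. Throughout, $k,d\ge1$ and $0<\epsilon\le1/2$.

For a set $I$ of blocks, $J$ denotes its complement, and $x_I$, $A_I$ denote the corresponding variables and columns. Define

$$\rho_p(I)=\max_{x\in\mathbb R^n}\operatorname{rank}\nabla^2_{IJ}\,p(x),$$
$$\lambda_A(I)=\dim(\operatorname{im}A_I\cap\operatorname{im}A_J)=\operatorname{rank}A_I+\operatorname{rank}A_J-\operatorname{rank}A .$$

A *tree* is a rooted binary tree whose leaves are the blocks. We identify each node with the set of leaves below it.

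**Definition 1.** *An instance has width at most $k$ if $p$ involves at most $k$ variables of each block and some tree satisfies $\rho_p(I)+\lambda_A(I)\le k$ at every node $I$.*

The *rank* of a function $G$ on a product $X\times Y$ is the least $D$ such that $G(x,y)=\sum_{j\le D}a_j(x)b_j(y)$. It is the dimension of the span of the functions $G(x,\cdot)$, and also of the functions $G(\cdot,y)$. The rank of a polynomial *at a node* $I$ is its rank as a function of $(x_I,x_J)$.

Time counts operations on real numbers, including exponentials, evaluations of $p$ and random choices of integers. The bit model is discussed in Section 5. We let $T$ bound the time to solve exactly each of the following problems, also when $f$ is multiplied by a nonnegative number:

- minimize $f$ over $K$, and return multipliers for $Ax=b$;
- minimize a linear function over a sublevel set of $f$ in $K$;
- minimize $f_i$ plus a linear function over an affine section of $K_i$.

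We quote three results.

**Theorem 2.** *Let $q$ be a polynomial of degree at most $d$ on a Euclidean space with unit ball $B$.*

*(a) (Wilhelmsen [22].) If $C\supseteq B$ is a convex body, then $\|\nabla q\|\le2d^2\max_C|q|$ on $C$.*

*(b) (Chebyshev, see [19].) If $\|y\|\ge1$, then $|q(y)|\le(2\|y\|)^d\max_B|q|$.*

**Theorem 3** (Awerbuch and Kleinberg [3])**.** *Let $P\subseteq\mathbb R^\ell$ be compact. With $\operatorname{poly}(\ell)$ operations and linear optimizations over $P$, one can find a basis of $\operatorname{span}P$ that is contained in $P$ and in which every point of $P$ has coordinates in $[-2,2]$.*

The statement in [3] is for spanning sets. In general one first finds the span, by optimizing linear forms that vanish on the points found so far.

**Theorem 4** (Oum and Seymour [17])**.** *Let $\kappa$ be an integer-valued symmetric submodular function on the subsets of $m$ blocks, with $\kappa(\emptyset)=0$. If some tree has $\kappa\le k$ at all nodes, then such a tree can be found with $m^{O(k)}$ operations and evaluations of $\kappa$.*

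For a symmetric matrix $H$, the function $I\mapsto\operatorname{rank}H_{IJ}+\lambda_A(I)$ is a standard example of such a $\kappa$.

We also use the Schwartz–Zippel lemma [20]: a nonzero polynomial of degree $\Delta$ vanishes at a random point of $\{1,\dots,L\}^\ell$ with probability at most $\Delta/L$.

## 3 Optimizing a Convex Program with a Perturbation of Bounded Width

We consider the two problems

$$\min_{x\in K}\ f(x)+p(x), \tag{P}$$
$$\max_{x\in K}\ |q(x)|\,e^{-f(x)}, \tag{Q}$$

where $p$ and $q$ have degree at most $d$. We solve (Q) and then reduce (P) to it.

The algorithm rounds each block and replaces the equations by a polynomial penalty. It then maximizes a high power of the resulting function over a product of grids. That step loses an exponential factor, which disappears when the root is taken. We begin with the rounding.

**Lemma 5.** *In time $\operatorname{poly}(n)(T+1)$, an instance of (Q) of width at most $k$ can be put in the equivalent form*

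$$\max_{y\in V}\ |q(y)|\,e^{-F(y)},\qquad V=\ker\tilde A,\qquad F(y)=\sum_iF_i(y_i).$$

*Here $y_i\in\mathbb R^{k_i}$ with $k_i\le\min(2k,n_i)$. Each $F_i:\mathbb R^{k_i}\to[0,\infty]$ is convex and can be evaluated in time $T$. The degree, $\rho$ and $\lambda$ do not increase, and*

$$F(y)\le2\ \text{ if }\|y\|_\infty\le1,\qquad \|y\|\le8n^3\max(1,F(y))\ \text{ if }y\in V. \tag{3}$$

*Proof.* Let $x^0$ minimize $f$ over $K$, with multipliers $\nu$. Then $x_i^0$ minimizes $f_i(x_i)-\nu^TA_ix_i$ over $K_i$. Replace $f_i$ by this function minus its minimum. This changes $f$ by a constant on $K$, and now $f_i\ge0$ on $K_i$ and $f(x^0)=0$. Let $K'=\{x\in K:f(x)\le1\}$.

Let $L_ix_i$ consist of $A_ix_i$ and the variables of $x_i$ that appear in $q$. For $x\in K$, the vector $A_i(x_i-x_i^0)$ lies in a space of dimension $\lambda_A(\{i\})\le k$. So the set $\{L_i(x_i-x_i^0):x\in K'\}$ spans a space of dimension $k_i\le\min(2k,n_i)$. Theorem 3 gives a basis $v_{ij}=L_i(z_i^{ij}-x_i^0)$ of this space, with $z^{ij}\in K'$. Define a point $c\in K'$ and coordinates $y_i$ by

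$$c=x^0+\frac1{2n}\sum_{i,j}(z^{ij}-x^0),\qquad L_ix_i=L_ic_i+\frac1{2n^2}\sum_jy_{ij}v_{ij}.$$

Let $F_i(y_i)$ be the minimum of $f_i$ over the points of $K_i$ with coordinates $y_i$, or $\infty$ if there are none.

If $x\in K$ and $t=\max(1,f(x))$, then $x^0+(x-x^0)/t\in K'$. Hence $x$ has coordinates, and $|y_{ij}|\le2n^2(2t+2)\le8n^2t$. The equations become $\tilde Ay=0$, with $\operatorname{im}\tilde A_i\subseteq\operatorname{im}A_i$. The polynomial undergoes an affine substitution within each block. So the degree, $\rho$ and $\lambda$ do not increase. Conversely, every $y\in V$ with $F(y)<\infty$ yields a point $x\in K$ with these coordinates and with $f(x)=F(y)$. This proves the equivalence and the second bound in (3).

Fix $i$ and suppose that $\|y_i\|_\infty\le n$. The point $c+\frac1{2n^2}\sum_jy_{ij}(z^{ij}-x^0)$ is a convex combination of $x^0$ and the points $z^{i'j}$, so it lies in $K'$. Thus $F_i(y_i)\le1$. By convexity, $F_i\le F_i(0)+1/n$ on the unit cube. Summing over $i$ and using $F(0)\le f(c)\le1$ gives the first bound. $\square$

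Set

$$N=\lceil100nd/\epsilon\rceil,\qquad \eta=N^{-9},\qquad \theta=1-\eta,\qquad s=N^{32},\qquad r=2N^3.$$

Let $\Pi$ be the orthogonal projection onto $V$, and define

$$S_i=\{y_i\in N^{-12}\mathbb Z^{k_i}:\ \|y_i\|_\infty\le N^5,\ F_i(y_i)\le N^3\},\qquad S=S_1\times\dots\times S_m,$$

$$\psi(y)=|q(\theta\Pi y)|\;e^{-F(y)}\left(1-\frac{\|y-\Pi y\|^2}{N^{12}}\right)^{s}.$$

On $S$ we have $\|y\|\le N^6$, so the expression in parentheses lies in $[0,1]$. Since $r$ is even,

$$\psi(y)^r=W(y)\prod_ie^{-rF_i(y_i)},$$

where $W$ is a polynomial of degree at most $N^{36}$.

**Algorithm 1**

1. Compute by interpolation the Hessian $H$ of $q$ at a random point of $\{1,\dots,10\cdot2^mnd\}^n$. Use Theorem 4 to find a tree with $\operatorname{rank}H_{IJ}+\lambda_A(I)\le k$ at all nodes.
2. Apply Lemma 5. Compute the sets $S_i$ and the values of $F_i$ on them.
3. Use Lemma 8 below to find $\hat y\in S$ at which $\psi^r$ is at least its average over $S$.
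4. Output the point of $K$ that corresponds to $\theta\Pi\hat y$, or to $0$ if $F(\theta\Pi\hat y)=\infty$.

**Theorem 6.** *On an instance of (Q) of width at most $k$, Algorithm 1 runs in time (2). It outputs a point of $K$ whose value is at least $1-\epsilon$ times the optimum with probability at least $4/5$.*

*The exponent $O(k^2)$ improves to $O(k)$ if $d=2$. It also does so if a tree as in Definition 1 is given and, at every node, $q=P(u_1(x_I),\dots,u_k(x_I),x_J)$, where the $u_j$ and $P$ are polynomials and $P$ has degree at most $d$ in its first $k$ arguments.*

The last condition holds for tensor trains.

*Proof.* We first bound the error, assuming that Step 3 succeeds. If $V=\{0\}$ or the optimum is zero, the output is optimal. Otherwise let $y^*$ be optimal, let $t=F(y^*)$, and scale $q$ so that the optimum is $1$. Then $|q|\le e^F$ on $V$ and $|q(y^*)|=e^t$.

*The optimum is bounded.* Let $B$ be the unit ball of $V$. By (3), $|q|\le e^2$ on $B$, so Theorem 2(b) gives

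$$|q(y)|\le e^2\,(2\max(1,\|y\|))^d\qquad(y\in V). \tag{4}$$

If $t\ge1$, then (3) and (4) give

$$t\le2+d\ln(16n^3t)\le2+d\ln(32n^3d)+t/2.$$

In all cases, therefore, $t\le N^2$ and $\|y^*\|\le N^5$.

*The grid contains a good point.* On $C=\operatorname{conv}(B\cup\{y^*\})$ we have $F\le t+2$, so $|q|\le e^{t+2}$. By Theorem 2(a), applied in $V$, the polynomial $q$ is $N^2e^t$-Lipschitz on $C$.

Round each coordinate of $\theta y^*$ toward zero to a multiple of $N^{-12}$, and call the result $\bar y$. Then $\|\bar y-\theta y^*\|\le N^{-11}$, so $\bar y=\theta y^*+\eta z$ with $\|z\|\le1$. Convexity and (3) give $F(\bar y)\le t+2\eta$. In particular $\bar y\in S$.

The point $\theta\Pi\bar y=\theta^2y^*+\theta\eta\,\Pi z$ lies in $C$, at distance at most $3N^{-4}$ from $y^*$. So $|q(\theta\Pi\bar y)|\ge e^t(1-3N^{-2})$. Also $\|\bar y-\Pi\bar y\|\le N^{-11}$. Together these give

$$\psi(\bar y)\ge(1-3N^{-2})\,e^{-2\eta}\,(1-N^{-34})^s\ge1-1/N.$$

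*The output is good.* We have $2^m|S|\le N^{18n}$. Since $\psi^r\ge0$ on $S$, Step 3 gives

$$\psi(\hat y)\ge N^{-18n/r}\,\psi(\bar y)\ge1-2/N.$$

If $\|\hat y-\Pi\hat y\|>\eta$, then (4) would give $\psi(\hat y)\le e^2(2N^6)^de^{-N^2}<1/2$. Hence $\|\hat y-\Pi\hat y\|\le\eta$. The point $y=\theta\Pi\hat y\in V$ therefore has the form $\theta\hat y+\eta z'$ with $\|z'\|\le1$. So $F(y)\le F(\hat y)+2\eta<\infty$, and

$$|q(y)|e^{-F(y)}\ge e^{-2\eta}\psi(\hat y)\ge1-3/N\ge1-\epsilon.$$

*The rank of $W$.* Apply the Schwartz–Zippel lemma to one largest nonzero minor of $\nabla^2_{IJ}q$ for each of the $2^m$ sets $I$. With probability at least $9/10$, $\operatorname{rank}H_{IJ}=\rho_q(I)$ for all $I$. The tree of Step 1 then satisfies Definition 1.

Fix a node $I$, and let $E_I$ be the space of vectors $y$ supported on the blocks in $I$. The matrix $\Pi_{JI}$ vanishes on $V\cap E_I$ and on $V^\perp\cap E_I$. These orthogonal subspaces have dimensions $\dim E_I-\operatorname{rank}\tilde A_I$ and $\operatorname{rank}\tilde A-\operatorname{rank}\tilde A_J$. Hence

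$$\operatorname{rank}\Pi_{IJ}=\operatorname{rank}\Pi_{JI}\le\lambda_A(I).$$

The polynomial $W$ is a function of $q(\theta\Pi y)$ and $y^T(\mathrm{Id}-\Pi)y$. At each point its Hessian is therefore a linear combination of $\Pi(\nabla^2q)\Pi$ and $\mathrm{Id}-\Pi$, plus a matrix of rank at most two. The identity $(MM')_{IJ}=M_{II}M'_{IJ}+M_{IJ}M'_{JJ}$ shows that ranks of off-diagonal blocks are subadditive under products. Thus

$$\rho_W(I)\le\rho_q(I)+3\lambda_A(I)+2\le3k+2.$$

By Theorem 10, $W$ has rank at most $D=N^{O(k^2)}$ at every node. With this $D$, Lemma 8 performs Step 3 in time $N^{O(k^2)}$ and fails with probability at most $1/10$. The other steps take time $N^{O(k)}(T+1)$.

*The improved exponent.* In both special cases, $q$ has degree at most $d$ in at most $k+1$ functions of $y_I$, with coefficients depending on $y_J$. So $q^r$ is a sum of at most $(rd+1)^{k+1}$ products $a(y_I)b(y_J)$, and the factors can be taken to be polynomials of degree at most $rd$.

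After the substitution $y\mapsto\theta\Pi y$, each factor depends on the opposite side through at most $k$ linear forms. It therefore has rank at most $(rd+1)^k$. The penalty factor of $W$ has degree at most $rs$ in $k+1$ functions of $y_I$. Rank is submultiplicative under products of functions, so we may take $D=N^{O(k)}$. $\square$

**Theorem 7.** *On an instance of (P) of width at most $k$, a randomized algorithm runs in time (2) and outputs $x\in K$ that satisfies (1) with probability at least $2/3$. The exponent is $O(k)$ in the two special cases of Theorem 6.*

*Proof.* Take $x^0\in K$ and put $p_0=p-p(x^0)$. Apply Theorem 6 to $p_0$, with $f=0$ and accuracy $1/2$, and let $M$ be twice the value found. Then

$$\max_K|p_0|\le M\le2\operatorname{range}_K(p).$$

If $M=0$, minimize $f$. Otherwise let $\delta=\epsilon/6$. Apply Theorem 6, with the same tree and accuracy $\delta^2$, to the polynomial $1-\delta p_0/M$ and the convex function $\delta f/M$. For $|u|\le1/2$ we have $-u-u^2\le\ln(1-u)\le-u$. Taking logarithms, the output $x$ and an optimum $x^*$ of (P) satisfy

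$$-\frac\delta M\,(f+p_0)(x)\ge-\frac\delta M\,(f+p_0)(x^*)-3\delta^2.$$

The error is at most $3\delta M\le\epsilon\operatorname{range}_K(p)$. The failure probability is at most $3/10$. $\square$

The next lemma supplies Step 3. It needs no representation of $W$.

**Lemma 8.** *Let $S_i\subseteq\mathbb R^{k_i}$ be finite and nonempty, with $\sum k_i\le n$, and let $w_i:S_i\to\mathbb R$. Let $W$ be a polynomial of degree at most $\Delta$, given by an evaluation oracle, with rank at most $D$ at every node of a given tree. In time polynomial in $n$, $D$ and $\max_i|S_i|$, one can find with probability at least $9/10$ a point of $\prod S_i$ at which $w=W\prod w_i$ is at least its average.*

*Proof.* For a node $I$ and a point $y_I\in\prod_{i\in I}S_i$, consider the polynomial in $y_J$

$$g_{y_I}=W(y_I,\cdot)\prod_{i\in I}w_i(y_i).$$

These polynomials span a space of dimension at most $D$. Choose $D$ random points $y_J$ with coordinates in $\{1,\dots,20mD\Delta\}$. As long as a nonzero element of the space vanishes at all earlier points, the next point excludes it with probability at least $1-1/(20mD)$. There are fewer than $2m$ nodes. So, with probability at least $9/10$, evaluation at the chosen points is injective on the space at every node.

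Working from the leaves upward, we construct probability measures $\mu_I$, each supported on at most $D+1$ points, such that

$$\mathbb E_{\mu_I}\,g_{y_I}=\mathbb E_{\mathrm{uniform}}\,g_{y_I}. \tag{5}$$

At a leaf, start with the uniform measure. At a node with children $I_1$ and $I_2$, start with $\mu_{I_1}\times\mu_{I_2}$. This measure satisfies (5), as one sees by applying (5) first to $I_1$ and then to $I_2$.

Represent each $g_{y_I}$ in the support by its $D$ values. Carathéodory's theorem, implemented by Gaussian elimination, reduces the support to $D+1$ points and preserves the mean of these vectors. By injectivity it preserves (5).

At the root, (5) says that the mean of $w$ under $\mu_I$ is its average over $\prod S_i$. Output the best point in the support. $\square$

Nonconvex constraints can be included at the price of a small violation. The relevant matrix is then the Hessian of the Lagrangian.

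**Corollary 9.** *Let $q_1,\dots,q_\ell$, with $\ell\le n$, have degree at most $d$ and a common zero in $K$. Let $p^*$ be the minimum of $p$ over their common zeros in $K$. Suppose that the instance with polynomial $\mathcal L(x,z)=p(x)+\sum_j z_jq_j(x)$, in which each $z_j$ is a new block absent from the equations, has width at most $k$. Then in time (2), with probability at least $2/3$, one can find $x\in K$ with*

$$p(x)\le p^*+\epsilon\operatorname{range}_K(p),\qquad |q_j(x)|\le\epsilon\operatorname{range}_K(q_j)\quad\text{for all }j.$$

*Proof.* Delete the leaves $z_j$ from the tree. The Hessian of $\tilde p=p+\sum\alpha_jq_j^2$ is $\nabla^2_{xx}\mathcal L$, taken at $z_j=2\alpha_jq_j(x)$, plus $2\sum\alpha_j\nabla q_j\nabla q_j^T$. At a node, split this sum according to the side on which $z_j$ lies. The $IJ$ block of each part factors through a submatrix of $\nabla^2_{IJ}\mathcal L$, so it has rank at most $k$. Hence $\tilde p$ has width at most $4k$. So do $p$ and each $q_j=\mathcal L(\cdot,e_j)-\mathcal L(\cdot,0)$.

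Compute $M$ as in Theorem 7, replacing it by $1$ if it is zero. Similarly compute $M_j$ between $\max_K|q_j|$ and $2\max_K|q_j|$, and discard the constraints with $M_j=0$. Repeat every run $O(\log(2n))$ times and keep the best result, so that all succeed with probability at least $2/3$.

Take $\alpha_j=12M/(\epsilon M_j)^2$. Then $\operatorname{range}_K(\tilde p)\le14nM/\epsilon^2$, so Theorem 7 with $f=0$ finds $x$ with $\tilde p(x)\le p^*+\epsilon M/2$. This gives the bound on $p(x)$, which is trivial if $p$ is constant on $K$. It also gives $\alpha_jq_j(x)^2\le3M$, that is, $|q_j(x)|\le\epsilon M_j/2$. Finally $M_j/2\le\operatorname{range}_K(q_j)$, because $q_j$ has a zero in $K$. $\square$

## 4 The Rank of a Polynomial and the Rank of Its Mixed Hessian

**Theorem 10.** *Let $G(x,y)$ be a real or complex polynomial of degree at most $d$, in any number of variables. If $\nabla^2_{xy}G$ has rank at most $k$ everywhere, then $G$ has rank at most $2(2d)^{k(k+1)/2}$.*

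The minors of order $k+1$ vanish identically, and the rank of $G$ is the rank of its coefficient matrix. We may therefore work over $\mathbb C$.

In this section a *variety* is a smooth, irreducible, Zariski locally closed subset of some $\mathbb C^\ell$. Its degree is the degree of its closure. The connected components of a smooth locally closed set are its irreducible components.

Let $X$ and $Y$ be varieties in the $x$-space and the $y$-space. We write $d_xG\in T_x^*X$ and $d_yG\in T_y^*Y$ for the partial differentials of $G$ on $X\times Y$. We write $H(x,y)$ for the mixed Hessian as a bilinear form on $T_xX\times T_yY$. Suppose that its largest rank is $k\ge1$, and let $\Omega\subseteq X\times Y$ be the Zariski open set on which the rank is $k$.

For $\omega=(x,y)\in\Omega$, let $X_\omega$ be the component containing $x$ of

$$\{x'\in X:\ (x',y)\in\Omega,\ \ d_yG(x',y)=d_yG(x,y)\}.$$

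By the constant rank theorem, $X_\omega$ is a variety of codimension $k$ in $X$. Its tangent space at $x'$ is the left kernel of $H(x',y)$. Define $Y_\omega$ symmetrically.

**Lemma 11.** *The rectangles $X_\omega\times Y_\omega$ partition $\Omega$.*

*Proof.* Let $\omega=(x_0,y_0)$. We first show that

$$d_xG(x,y)=d_xG(x,y_0),\qquad d_yG(x,y)=d_yG(x_0,y)\qquad\text{on }X_\omega\times Y_\omega. \tag{6}$$

The 2-form $d(d_yG)=\sum G_{x_iy_j}\,dx_i\wedge dy_j$ is closed and has constant rank on $\Omega$. Its kernel is the direct sum of the left and right kernels of $H$, and it is integrable by Frobenius's theorem.

Take a small integral manifold through $\omega$. Its projections to $X$ and $Y$ have constant ranks $\dim X-k$ and $\dim Y-k$. Their images are submanifolds $X'$ and $Y'$ of these dimensions, so the integral manifold is open in $X'\times Y'$. After shrinking, it equals $X'\times Y'$ with both factors connected. The tangent spaces of the factors are the two kernels at every point, so (6) holds on $X'\times Y'$. Consequently $X'$ is open in $X_\omega$ and $Y'$ is open in $Y_\omega$. The identity theorem gives (6).

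Next we show that every $(x_1,y_1)\in X_\omega\times Y_\omega$ lies in $\Omega$. The sets $X_{(x,y)}\times\{y\}$ are the leaves of a holomorphic foliation of $\Omega$, since they are the components of the fibers of the constant-rank map $(x,y)\mapsto(y,d_yG)$. The sets $\{x\}\times Y_{(x,y)}$ form a second foliation.

Given two points on one leaf, there is a local holomorphic map that sends the first to the second and keeps every point on its own leaf. To obtain it, compose translations in a chain of foliation charts. Use such a map for the first foliation from $(x_1,y_0)$ to $(x_0,y_0)$, and then one for the second from $(x_0,y_0)$ to $(x_0,y_1)$. For $y$ near $y_0$ they give

$$(x_1,y)\ \mapsto\ (\xi(y),y)\ \mapsto\ (\xi(y),\sigma(y)),\qquad\sigma(y_0)=y_1.$$

The point $(x_1,\sigma(y))$ lies in the rectangle of $(\xi(y),y)$. By (6) for that rectangle,

$$d_xG(x_1,\sigma(y))=d_xG(x_1,y).$$

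The derivative of the right side at $y_0$ has rank $k$, because $(x_1,y_0)\in\Omega$. By the chain rule, $H(x_1,y_1)$ has rank $k$ too.

Finally let $\omega'=(x_1,y_1)$. The set $X_\omega$ is connected and contains $x_1$. Moreover $X_\omega\times\{y_1\}\subseteq\Omega$, and $d_yG(\cdot,y_1)$ is constant on $X_\omega$ by (6). So $X_\omega\subseteq X_{\omega'}$, and likewise $Y_\omega\subseteq Y_{\omega'}$. Then $\omega$ lies in the rectangle of $\omega'$, and the same argument gives the reverse inclusions. $\square$

Two distinct rectangles cannot overlap in both factors. This forces the rank to drop on one side.

**Lemma 12.** *Either the mixed Hessian has rank less than $k$ throughout $X_\omega\times Y$ for every $\omega\in\Omega$, or it has rank less than $k$ throughout $X\times Y_\omega$ for every $\omega\in\Omega$.*

*Proof.* Let $\mathbb F\subseteq\mathbb C$ be a countable algebraically closed field over which $X$, $Y$ and $G$ are defined. Call a pair in $\Omega^2$ *generic* if it lies in no proper Zariski closed subset defined over $\mathbb F$. Generic pairs are dense in the Euclidean topology. Any two of them are related by an automorphism of $\mathbb C$ fixing $\mathbb F$. Such an automorphism $\tau$ preserves the Zariski topology, so it maps $X_\omega$ onto $X_{\tau\omega}$. Hence, if $X_\omega\cap X_{\omega'}\neq\emptyset$ on a nonempty Euclidean open set of pairs, then this holds for all generic pairs.

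Suppose that the first alternative fails. Then there are $(x,y)\in\Omega$ and $y'\in Y$ such that $H(x,y')$ has rank $k$ on $T_xX_{(x,y)}\times T_{y'}Y$. So $(x,y')\in\Omega$, and $T_xX_{(x,y)}$ together with the left kernel of $H(x,y')$ spans $T_xX$. That is, $X_{(x,y)}$ and $X_{(x,y')}$ meet transversally at $x$.

Near $x$, these two varieties are level sets of submersions that depend holomorphically on the base points. By the implicit function theorem they still meet when both base points move slightly. Hence $X_\omega\cap X_{\omega'}\ne\emptyset$ for all generic pairs.

If the second alternative also fails, then $Y_\omega\cap Y_{\omega'}\neq\emptyset$ for all generic pairs as well. By Lemma 11, the points $\omega=(x,y)$ and $\omega'=(x',y')$ of a generic pair then lie in the same rectangle. So $d_yG(x',y)=d_yG(x,y)$. This is a closed condition defined over $\mathbb F$, so it holds identically. That contradicts $k\ge1$. $\square$

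Write $\operatorname{rk}(X,Y)$ for the rank of the function $G$ on $X\times Y$. The last lemma bounds the cost of fixing the value of one polynomial.

**Lemma 13.** *Let $u$ be a polynomial of degree at most $d$ whose differential on the variety $X$ vanishes nowhere. Then some component $X'$ of a level set of $u$ in $X$ satisfies*

$$\frac{\operatorname{rk}(X,Y)}{\deg X}\le2d\,\frac{\operatorname{rk}(X',Y)}{\deg X'}.$$

*Proof.* We use Bézout's theorem in the following form [13, Theorem I.7.7]. If a polynomial of degree at most $d$ is not identically zero on $X$ and vanishes to order $e$ along a subvariety $X'$ of codimension one, then $e\deg X'\le d\deg X$.

Let $E$ be the span of the functions $G(\cdot,y)$ on $X$, for $y\in Y$. Take a polydisc chart of $X$ with coordinates $(t,w)$, where $t=u$. Choose $t_0$ so that the restriction of $E$ to the slice $t=t_0$ has the largest possible dimension $D'$. Let $X'$ be the component of the level set that contains this slice. By the identity theorem, $D'=\operatorname{rk}(X',Y)$.

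Choose $w_1,\dots,w_{D'}$ so that the evaluations at $(t_0,w_j)$ are linearly independent on $E$. For $t$ near $t_0$, the evaluations at $(t,w_j)$ remain independent. By maximality they span all evaluations on that slice. So there are holomorphic functions $c_j$ with

$$g(t,w)=\sum_jc_j(t,w)\,g(t,w_j)\qquad\text{for all }g\in E.$$

Let $e=\lfloor d\deg X/\deg X'\rfloor+1$. Requiring each $g(\cdot,w_j)$ to vanish to order at least $e$ at $t_0$ imposes $eD'$ linear conditions on $g$. These conditions make $g$ vanish to order at least $e$ along $X'$, and so force $g=0$. Thus $\dim E\le eD'$. Bézout's theorem for $u-t_0$ gives $\deg X'\le d\deg X$, so $e\le2d\deg X/\deg X'$. $\square$

*Proof of Theorem 10.* We show by induction on $k$ that, if the mixed Hessian has rank at most $k$ on a product of varieties $X\times Y$, then

$$\operatorname{rk}(X,Y)\le2(2d)^{k(k+1)/2}\deg X\deg Y.$$

The theorem is the case in which $X$ and $Y$ are the whole spaces.

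If $k=0$, then $G(x,y)=G(x,y_0)+G(x_0,y)-G(x_0,y_0)$ on $X\times Y$, so the rank is at most two. Now let the largest rank be $k\ge1$. By symmetry, assume the first alternative of Lemma 12.

Take $(x_0,y_0)\in\Omega$. Choose $v_1,\dots,v_k\in T_{y_0}Y$ so that the polynomials $u_j(x)=d_yG(x,y_0)v_j$ have independent differentials on $X$ at $x_0$. They have degree at most $d$. Let $X^\circ\subseteq X$ be the Zariski open set on which their differentials are independent. Passing from $X$ to $X^\circ$ changes neither the degree nor the rank of $G$.

Apply Lemma 13 to $u_1,\dots,u_k$ in turn. This gives a variety $X'\subseteq X^\circ$ on which all $u_j$ are constant, with

$$\frac{\operatorname{rk}(X,Y)}{\deg X}\le(2d)^k\,\frac{\operatorname{rk}(X',Y)}{\deg X'}.$$

For $x\in X^\circ$ we have $(x,y_0)\in\Omega$, and the left kernel of $H(x,y_0)$ is the common kernel of the $du_j$. So $d_yG(\cdot,y_0)$ is constant on $X'$, and $X'$ lies in some $X_\omega$. The mixed Hessian therefore has rank at most $k-1$ on $X'\times Y$. The induction hypothesis completes the proof. $\square$

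## 5 Discussion

Bounded Hessian rank is exactly the condition under which the ranks of the powers of $G$ grow with a bounded exponent. Theorem 10 gives one direction. For the other, suppose that $G(0,0)=0$ and that $H=\nabla^2_{xy}G(0,0)$ has rank $k$. Consider the matrix of Taylor coefficients of $e^{tG}$ of order at most $j$ in $x$ and at most $j$ in $y$. Its rank does not change if we multiply the function by $e^{-tG(x,0)-tG(0,y)}$ and scale the variables by $t^{-1/2}$. As $t\to\infty$, the function then tends to $e^{x^THy}$, whose matrix has rank $\binom{j+k}{k}$. Only $G^0,\dots,G^{2j}$ contribute to the original matrix. So one of these powers has rank at least $\binom{j+k}{k}/(2j+1)$.

A factor $\epsilon^{-\Omega(k)}$ in the running time is necessary under the randomized exponential time hypothesis, by a standard packing argument. Under that hypothesis, one-in-three satisfiability with $n$ variables and $O(n)$ clauses needs time $2^{\Omega(n)}$. Combine the clauses in base 4 into $k$ equations $Ax=b$ with integer entries of absolute value at most $U=2^{O(n/k)}$. Minimize $\sum x_i(1-x_i)$ subject to these equations over $[0,1]^n$, with $\epsilon=1/(nU)$. If a 0/1 solution exists, the output is within $\ell_1$-distance $1/(2U)$ of a 0/1 vector, and that vector must solve the equations. So the exponent $O(k)$ in the special cases of Theorem 7 has the right order.

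For fixed $k$, the algorithm is also polynomial in the bit model when the constraints are rational and polyhedral, $f$ is rational and linear, and $p$ has integer coefficients of polynomial length and can be evaluated in polynomial time. Use vertex solutions in Lemma 5. Round the weights $e^{-rF_i}$ down to powers of two, which loses the factor $2^m$ allowed for in the proof of Theorem 6. In Lemma 8, take each $\mu_I$ to be a basic solution of its linear system. The data of that system are weighted values of $W$ and their uniform averages, so lengths do not grow along the tree.

The constants in our exponents are large, and no claim of practicality is made. The main open question is whether the exponent $k(k+1)/2$ in Theorem 10 can be replaced by $O(k)$. The polynomial $(1+x^Ty)^{d/2}$ in $k+k$ variables shows that it cannot be less than $k$. A positive answer would give running time $(nd/\epsilon)^{O(k)}(T+1)$ for every instance of width $k$.
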